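# On the Size and the Memory of the Tracking Error in Fixed Gain Recursive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random differential equations whose right hand side is Lipschitz in the state and whose averaged equation is exponentially stable, either globally or on a tube that is wide compared with the noise. Gerencsér proved that the tracking error has an L-mixing majorant. We prove this without differentiability and without mixing of the difference quotients, and we replace his exponential constant by a polynomial one. For moments of order $q>2$, mixing of a single order $m>q$ suffices. The leading term is free of the dimension, and lower bounds are given. We then determine when the error is itself L-mixing. For bounded noise, a Lipschitz Jacobian and a regular mixing rate $e^{-\phi(\tau)}$, this is guaranteed for small gains if and only if $\phi(\phi(\tau))/\log\tau\to\infty$.

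**Key words:** recursive estimation, stochastic approximation, L-mixing processes, averaging principle

**AMS Subject Classifications:** 34F05, 62L20, 93E12

## 1 Introduction

The aim of this paper is to sharpen the averaging theorem on which Gerencsér [8] based his analysis of fixed gain recursive estimators. Building on Geman [6], he showed that the distance between the solution of a random differential equation and that of its averaged version is dominated by an L-mixing process. For gain $\lambda$ the moments of this majorant are of order $\lambda^{1/2}$. The constant is exponential in the system parameters. In dimension $p$ the bound for the $q$-th moment uses mixing of order above $qp$, both of the field and of its difference quotients.

The closest later work is that of Chau, Kumar, Rásonyi and Sabanis [2]. They dispense with the difference quotients and allow discontinuous fields, which we do not treat. In return they assume *conditional* L-mixing and a forgetting property, and they bound only the first moment. Conditional L-mixing is also used in [1], together with pathwise strong monotonicity. For Markovian noise, moment bounds can be found in [5] and [9].

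The transfer of mixing from the input of a recursion to its output has been studied separately. Debaly and Truquet [3] assume contraction in conditional expectation given the past. Coupling methods for Markov chains in random environments are developed in [10] and [11]. Stability of the averaged equation does not provide conditional contraction, and we have no independent noise with which to couple.

We make two advances. First, the majorant of [8] is obtained under weaker conditions and with polynomial constants. Second, for smooth fields we find exactly which mixing rates allow the majorant to be replaced by the error itself. The proofs are in Section 2 and the lower bounds in Section 3.

We begin with some notation from [7] and [8]. Let $(\mathcal F_t)$ be an increasing and $(\mathcal F_t^+)$ a decreasing, right continuous family of $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$ for every $t$. Write $\|X\|_q=\mathrm E^{1/q}|X|^q$, where $|\cdot|$ is the Euclidean norm. For a progressively measurable field $x_t(\theta)$ put

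$$M_q(x)=\sup_{t,\theta}\|x_t(\theta)\|_q,\qquad \gamma_q(\tau,x)=\sup_{t\ge\tau,\ \theta}\|x_t(\theta)-\mathrm E(x_t(\theta)|\mathcal F^+_{t-\tau})\|_q,$$

and $\Gamma_q(x)=\int_0^\infty\gamma_q(\tau,x)d\tau$. In discrete time the integral is a sum over $\tau\ge1$. The field is *L-mixing of order $q$* if $M_q(x)+\Gamma_q(x)<\infty$, and *L-mixing* if this holds for all $1\le q<\infty$. We often use that

$$\|X-\mathrm E(X|\mathcal G)\|_q\le2\|X-Y\|_q\quad\text{for every $\mathcal G$-measurable }Y.\tag{1.1}$$

Let $D\subset\mathbb R^p$ be open, let $\xi\in D$, and consider

$$\dot\theta_t=H(t,\theta_t,\omega)+\delta H(t,\omega),\qquad\theta_0=\xi.\tag{1.2}$$

Suppose that $\mathrm EH(t,\theta)=G(t,\theta)+\delta G(t)$, and set $\overline H=H-\mathrm EH$. The averaged equation is

$$\dot y_t=G(t,y_t),\qquad y_0=\xi.\tag{1.3}$$

Its solution starting from $x$ at time $s$ is denoted by $y(t,s,x)$.

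**Condition 1.1** For each $\theta\in D$ the process $H(t,\theta)$ is progressively measurable and $\mathrm E|H(t,\theta)|$ is locally bounded. Moreover $|H(t,\theta)-H(t,\theta')|\le L|\theta-\theta'|$ on $D$. The terms $\delta H$ and $\delta G$ are measurable and bounded by $\delta K$.

**Condition 1.2** $\overline H$ is L-mixing of order $m$ for some $m>2$.

**Condition 1.3** The solution $y_t$ exists for all $t\ge0$, and for some $0<d\le\infty$ the balls $B_t=\{x:|x-y_t|<d\}$ lie in $D$. For $s\le t$ and $x,x'\in B_s$ the solution $y(t,s,x)$ exists in $D$, and

$$|y(t,s,x)-y(t,s,x')|\le c_0e^{-\alpha(t-s)}|x-x'|\tag{1.4}$$

with $\alpha>0$. If $d<\infty$, then also $|\overline H|+2\delta K\le K$ for a constant $K$ with $c_0K/\alpha<d$.

Necessarily $c_0\ge1$ and $\alpha\le L$. Define

$$\kappa=c_0L/\alpha,\qquad\sigma_q=c_0\alpha^{-1}\big(qLM_q(\overline H)\Gamma_q(\overline H)\big)^{1/2},\qquad Q=m\kappa^2(800\kappa)^{p/m}.$$

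**Theorem 1.1** *Let Conditions 1.1–1.3 hold, let $2<q<m$ and let $T=\alpha^{-1}$. Then $\theta_t$ exists and lies in $B_t$ for all $t$, and*

$$\sup_{(n-1)T\le t\le nT}|\theta_t-y_t|\le\delta_n,\qquad n\ge1,$$

*where $(\delta_n)$ is L-mixing of order $q$ with respect to $(\mathcal F_{nT},\mathcal F_{nT}^+)$, and*

$$M_q(\delta)\le C\Big(\sigma_q+Q\min\{\Gamma_m(\overline H),M_m(\overline H)/L\}+c_0\alpha^{-1}\delta K\Big),\tag{1.5}$$

$$\Gamma_q(\delta)\le C\big(\sigma_q+Q\,\Gamma_m(\overline H)\big).\tag{1.6}$$

*The constant $C$ depends only on $\min\{1,q-2,m-q\}$.*

The hypotheses of [8, Theorem 1.1] imply our conditions for every $m$. Take $m=qr$ with $r>p$, and bound the minimum in (1.5) by $(M_m\Gamma_m/\alpha)^{1/2}$. This gives both estimates of that theorem, with $Cm\kappa^{5/2}$ in place of its constant

$$c_2\exp\{30c_0^4(1+L/\alpha)(1+K/\alpha)\}.$$

One difference should be noted. Our majorant is built for the given initial condition and the given $m$, whereas the construction in [8] serves all of them at once.

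Now introduce a gain $0<\lambda\le1$:

$$\dot\theta_t=\lambda\big(H(t,\theta_t)+\delta H(t)\big),\qquad\dot y_t=\lambda G(t,y_t),\qquad\theta_0=y_0=\xi.\tag{1.7}$$

The data may depend on $\lambda$.

**Condition 1.4** The data $\lambda H,\lambda\delta H,\lambda G,\lambda\delta G$ satisfy Conditions 1.1 and 1.3 with $L,\alpha,K,\delta K$ replaced by $\lambda L,\lambda\alpha,\lambda K,\lambda^2\delta K$.

Under Conditions 1.2 and 1.4, Theorem 1.1 gives

$$\sup_t\|\theta_t-y_t\|_q\le C\sigma_q\lambda^{1/2}+C\big(Q\,\Gamma_m(\overline H)+c_0\alpha^{-1}\delta K\big)\lambda.\tag{1.8}$$

Thus the dimension appears explicitly only in the term of order $\lambda$. The next result shows that neither the factor $c_0\alpha^{-1}L^{1/2}$ nor the exponential dependence on $p/m$ can be avoided.

**Theorem 1.2** *There are systems satisfying Conditions 1.2 and 1.4, with $d=\infty$ and $\delta K=0$, as follows.*

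*(i) Given $c_0\ge3$, $L\ge4\alpha\log c_0$ and $\lambda\le\min\{1,1/L\}$, there is one with $p=2$, with $M_m(\overline H),\Gamma_m(\overline H)\le1$ for all $m$, and with*

$$\sup_t\mathrm E|\theta_t-y_t|\ge c\,c_0\alpha^{-1}(L\lambda)^{1/2},$$

*where $c>0$ is an absolute constant.*

*(ii) Given $m>2$, $\lambda\le1/3$ and $p\ge16m\log(1/\lambda)$, there is one with $c_0=1$, $\alpha=1/2$, $L=7$ and $M_m(\overline H),\Gamma_m(\overline H)\le9$, such that $|\theta_t-y_t|\ge1$ almost surely at some time $t$.*

For the constants in (ii) and fixed $q,m$, the bound (1.8) is $O(\lambda^{1/2})$ whenever $p\le m\log(1/\lambda)/19$. The critical dimension is therefore of order $m\log(1/\lambda)$. We do not claim that the power of $\kappa$ in $Q$ is optimal.

We turn to the mixing of the error itself. Call $\phi:(0,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing, $\phi(\tau)/\log\tau\to\infty$ as $\tau\to\infty$, and $\phi(\tau)/\tau^a$ is nonincreasing for some $0<a<1$. In particular $\phi(x\tau)\le x\phi(\tau)$ for $x\ge1$.

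**Condition 1.5** We have $\delta H=0$ and $d<\infty$. For some $d'>0$, the $d'$-neighborhood of every point $y(t,s,x)$ with $x\in B_s$ lies in $D$. The Jacobian $\partial H/\partial\theta$ exists and is Lipschitz on $D$ with a constant $L'$. Finally $\gamma_1(\tau,\overline H)\le Ae^{-\phi(\tau)}$ for an admissible $\phi$.

**Theorem 1.3** *Let Conditions 1.4 and 1.5 hold. There are $\lambda_0,c>0$ and constants $C_q$, depending only on $p$, $\phi$ and the constants in these conditions, such that for $\lambda\le\lambda_0$, $q\ge1$ and $\tau>0$*

$$\gamma_q(\tau,\theta-y)\le C_q\lambda^{1/2}\exp\Big\{-\frac cq\,\phi\big(\min\{\lambda\tau,\phi(\tau)\}\big)\Big\}.\tag{1.9}$$

*In particular, if*

$$\lim_{\tau\to\infty}\frac{\phi(\phi(\tau))}{\log\tau}=\infty,\tag{1.10}$$

*then $\theta-y$ is L-mixing, with $M_q(\theta-y)\le C_q\lambda^{1/2}$ and $\Gamma_q(\theta-y)\le C_q\lambda^{-1/2}$.*

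The composition $\phi\circ\phi$ cannot be improved.

**Theorem 1.4** *For every admissible $\phi$ there is a scalar field $H$, independent of $\lambda$ and analytic in $\theta$, which satisfies Conditions 1.4 and 1.5 with time invariant $G$ and $y\equiv0$, and for which*

$$\gamma_q(\tau,|\theta|)\ge\frac14\exp\Big\{-\frac Cq\,\phi\big(\phi(\tau)/\lambda\big)\Big\}\tag{1.11}$$

*for all $0<\lambda\le1$ and $q,\tau\ge1$. Here $C$ depends only on $\phi$. If (1.10) fails, then neither $\theta$ nor $|\theta|$ is L-mixing, for any $\lambda$. If the lower limit of the ratio in (1.10) is zero, they are not even L-mixing of order 1.*

Criterion (1.10) holds if, for large $\tau$, $\phi(\tau)=\tau^b$ or $\phi(\tau)=\exp((\log\tau)^b)$ with $0<b<1$. It fails for every power of $\log\tau$, so mixing faster than every polynomial is not enough. On the borderline $\phi\circ\phi=\log$, the function $f=e^\phi$ is half-exponential: $f\circ f=\exp$.

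The proof of [8, Corollary 1.3] states without argument that $|F(\theta_t)-F(y_t)|$ is L-mixing for smooth $F$. By Theorem 1.4 this does not follow from mixing and stability alone. That corollary is unaffected, since the law of large numbers can be applied to the majorant instead. When the error is L-mixing we also get concentration of time averages, which a majorant cannot give.

**Corollary 1.5** *Assume Conditions 1.4 and 1.5 and (1.10). For Lipschitz $F$ and $q>2$,*

$$\Big\|\frac1t\int_0^t\big(F(\theta_s)-\mathrm EF(\theta_s)\big)ds\Big\|_q\le Ct^{-1/2},$$

*with $C$ independent of $t>0$ and of $\lambda\le\lambda_0$.*

Finally, let $H(t,\cdot)=H(\lfloor t\rfloor,\cdot)$ and $\delta H=0$, and consider the recursion

$$\theta_{n+1}=\theta_n+\lambda H(n,\theta_n),\qquad\theta_0=\xi.\tag{1.12}$$

**Theorem 1.6** *Suppose also that $|H|\le K'$, with $K'$ independent of $\lambda$. For small $\lambda$, the estimate (1.8), with $\delta K+LK'$ in place of $\delta K$, and Theorem 1.3 hold for (1.12) under their respective conditions. The constants of Theorem 1.3 may then depend on $K'$. Theorem 1.4 also holds for (1.12). Times and lags are here integers.*

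## 2 The Proofs

The proof of Theorem 1.1 has five steps. As in [8], we restart the averaged equation at the beginning of each block. Our blocks have length $1/L$, so that the Gronwall lemma costs only a factor $e$. The supremum over initial values is taken over dyadic balls around $y_t$, with a penalty proportional to the radius. This is the peeling device of empirical process theory (cf. [13]).

Increasing $L$ by a factor of at most 2, we may assume that $J=L/\alpha$ is an integer. It then suffices to prove the theorem with 400 in place of 800. Put $t_k=k/L$ and $I_k=[t_k,t_{k+1}]$. Unless indicated otherwise, $M$, $\gamma$ and $\Gamma$ refer to $\overline H$.

**Step 1** *We have $\theta_t\in B_t$ and $y(t,s,\theta_s)\in B_t$ for all $s\le t$.*

For $d=\infty$ this is global existence for a Lipschitz equation. Let $d<\infty$, and let $x$ be an absolutely continuous curve in $D$ with $x_s=y_s$ and $|\dot x_r-G(r,x_r)|\le K$. We claim that

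$$|x_t-y_t|\le d_0:=c_0K/\alpha<d.\tag{2.1}$$

Suppose that $x_r\in B_r$ on $[s,t]$. The Gronwall lemma gives $|x_{r+h}-y(r+h,r,x_r)|\le Khe^{Lh}$. For small $h$, uniformly in $r$, both points lie in $B_{r+h}$. Hence by (1.4)

$$|y(t,r+h,x_{r+h})-y(t,r,x_r)|\le c_0e^{-\alpha(t-r-h)}Khe^{Lh}.$$

Summing over a partition and letting its mesh tend to zero gives (2.1). So the curve cannot reach the boundary of the tube. Apply this to $\theta$, and to the curve that follows $\theta$ up to a given time and the averaged equation afterwards.

**Step 2** *A bound for the noise on one block.*

For $x\in B_{t_k}$ let $S_k(x)$ be the path

$$t\mapsto\int_{t_k}^t\overline H(s,y(s,t_k,x))ds,\qquad t\in I_k,$$

and let $|\cdot|_*$ be the supremum norm. Since $\overline H$ is $2L$-Lipschitz and $G$ is $L$-Lipschitz,

$$|S_k(x)-S_k(x')|_*\le2(e-1)|x-x'|\le4|x-x'|.$$

Set $\varepsilon=1/(12\kappa)$, $r_j=2^jr_0$ and $z=\varepsilon r_0/4$, where $r_0>0$ is chosen in Step 3. The set $\{x\in B_{t_k}:|x-y_{t_k}|\le r_j\}$ contains an $\varepsilon r_j/16$-net $\mathcal N_{k,j}$ with at most $(1+32/\varepsilon)^p\le N:=(400\kappa)^p$ points. Define

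$$U_k=|S_k(y_{t_k})|_*,\qquad Z_{k,j}=\max_{x\in\mathcal N_{k,j}}|S_k(x)-S_k(y_{t_k})|_*,$$

$$V_k=2z+\sup_{j\ge0}(Z_{k,j}-2^jz)_+.$$

Given $x\in B_{t_k}$, take the least $j$ with $|x-y_{t_k}|\le r_j$. Then $|S_k(x)|_*\le U_k+Z_{k,j}+2^jz$, and $2^{j+1}z\le2z+\varepsilon|x-y_{t_k}|$. Therefore

$$|S_k(x)|_*\le U_k+V_k+\varepsilon|x-y_{t_k}|\qquad\text{for all }x\in B_{t_k}.\tag{2.2}$$

**Step 3** *Moments and mixing of $U_k$ and $V_k$.*

Along a deterministic curve, $\overline H$ has mean zero and its mixing coefficients do not exceed those of the field. Lemma 4.1 of the Appendix gives

$$\|U_k\|_q\le C(qM_q\Gamma_q/L)^{1/2}.\tag{2.3}$$

Let $\rho=\min\{\Gamma_m,M_m/L\}$. If $\rho=0$, the same lemma shows that $S_k=0$, and we take $V_k=z=0$. Assume now that $\rho>0$.

For $x\in\mathcal N_{k,j}$ the process $u_s=\overline H(s,y(s,t_k,x))-\overline H(s,y_s)$ on $I_k$ satisfies

$$|u_s|\le6Lr_j,\qquad M_m(u)\le2M_m,\qquad\Gamma_m(u)\le2\Gamma_m.$$

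We bound the $L_{2m}$-norm of $|S_k(x)-S_k(y_{t_k})|_*$ in two ways. Lemma 4.1 with exponents $(2m,\infty,m)$ gives $C(mr_j\Gamma_m)^{1/2}$. The inequality $\|u_s\|_{2m}^2\le\|u_s\|_\infty\|u_s\|_m$ gives $(12r_jM_m/L)^{1/2}$. Thus, with an absolute constant $C_1$,

$$\|Z_{k,j}\|_{2m}\le C_1(mN^{1/m}\rho\,r_j)^{1/2}.$$

Choose $r_0=16C_1^2mN^{1/m}\rho/\varepsilon^2$. Then

$$\|Z_{k,j}\|_{2m}\le2^{j/2}z,\qquad P(Z_{k,j}>2^jz)\le2^{-jm}.\tag{2.4}$$

It follows that $\mathrm E(Z_{k,j}-2^jz)_+^q\le(2^jz)^{q-2m}\mathrm EZ_{k,j}^{2m}\le z^q2^{-j(m-q)}$. Summation over $j$ yields

$$\|V_k\|_q\le Cz\le Cm\kappa N^{1/m}\rho.\tag{2.5}$$

Fix $s\le t_k$. Define $U_k^+,Z_{k,j}^+,V_k^+$ by replacing each path $S_k(x)$ by its conditional expectation given $\mathcal F_s^+$. By Jensen's inequality, (2.4) holds for $Z_{k,j}^+$ too. With $g=\int_{I_k}\gamma_m(t-s)dt$ we have

$$\|U_k-U_k^+\|_m\le g,\qquad\|Z_{k,j}-Z_{k,j}^+\|_m\le2N^{1/m}g.$$

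The index $j$ contributes to $V_k-V_k^+$ only on the event $\{\max(Z_{k,j},Z_{k,j}^+)>2^jz\}$. Hölder's inequality therefore gives

$$\mathrm E|V_k-V_k^+|^q\le\sum_{j\ge0}(2N^{1/m}g)^q(2\cdot2^{-jm})^{1-q/m}.$$

Consequently

$$\|U_k+V_k-U_k^+-V_k^+\|_q\le CN^{1/m}\int_{I_k}\gamma_m(t-s)dt.\tag{2.6}$$

**Step 4** *Construction of the majorant.*

Put $\ell_k=\sup_{t\in I_k}|\theta_t-y(t,t_k,\theta_{t_k})|$ and $W_k=U_k+V_k+2\delta K/L$. The Gronwall lemma and (2.2) give

$$\ell_k\le e\big(|S_k(\theta_{t_k})|_*+2\delta K/L\big)\le3\big(W_k+\varepsilon|\theta_{t_k}-y_{t_k}|\big).$$

For $t\in I_k$, write $y(t,t_k,\theta_{t_k})-y_t$ as the sum over $i<k$ of

$$y(t,t_{i+1},\theta_{t_{i+1}})-y\big(t,t_{i+1},y(t_{i+1},t_i,\theta_{t_i})\big).$$

By Step 1 and (1.4), its norm is at most $R_k=c_0\sum_{i<k}e^{-(k-1-i)/J}\ell_i$. In particular $|\theta_{t_k}-y_{t_k}|\le R_k$.

Since $e^{-1/J}\le1-1/(2J)$ and $3c_0\varepsilon=1/(4J)$, we obtain

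$$R_{k+1}=e^{-1/J}R_k+c_0\ell_k\le bR_k+3c_0W_k,\qquad b=1-\frac1{4J}.$$

As $b\ge3/4$, this implies

$$\sup_{t\in I_k}|\theta_t-y_t|\le\ell_k+R_k\le3W_k+\tfrac54R_k\le5c_0\sum_{i\le k}b^{k-i}W_i.$$

Let $\widehat W_n=\sum_{(n-1)J\le k<nJ}W_k$. Since $b^J\le e^{-1/4}$ and $5e^{1/4}<7$, a majorant is

$$\delta_n=7c_0\sum_{i=1}^ne^{-(n-i)/4}\widehat W_i.$$

It is $\mathcal F_{nT}$-measurable.

**Step 5** *Proof of (1.5) and (1.6).*

By (2.3) and (2.5),

$$c_0\|\widehat W_i-2T\delta K\|_q\le C(\sigma_q+Q\rho),$$

which gives (1.5).

For a lag $\tau\ge1$ put $s=(n-\tau)T$. In the definition of $\delta_n$ replace $\widehat W_i$ by the constant $2T\delta K$ if $i\le n-\tau$, and by the approximation from (2.6) otherwise. By (1.1),

$$\gamma_q(\tau,\delta)\le C(\sigma_q+Q\rho)e^{-\tau/4}+Cc_0N^{1/m}\sum_{j=1}^\tau e^{-(\tau-j)/4}\int_{(j-1)T}^{jT}\gamma_m(t)dt.$$

Summation over $\tau$ gives (1.6), and Theorem 1.1 is proved. ∎

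**Proof of Theorem 1.3:** In this proof $c$ and $C$ depend only on the quantities named in the theorem. Since $|\overline H|\le K$, we have $\gamma_m\le(2K)^{1-1/m}\gamma_1^{1/m}$. Thus Condition 1.2 holds for every $m$, and (1.8) gives

$$M_q(\theta-y)\le C_q\lambda^{1/2}\qquad\text{for all }q.\tag{2.7}$$

We need one more estimate. Let $\Xi(x)\ge0$ be a $C$-Lipschitz random field on a ball of radius at most $d$, with $\mathrm E\Xi(x)\le\mu\le C$. A net of mesh $\mu^{1/(p+1)}$ shows that

$$\mathrm E\sup_x\Xi(x)\le C\mu^{1/(p+1)}.\tag{2.8}$$

Conditional expectations of Lipschitz fields are always taken in a jointly measurable version with the same Lipschitz constant and bounds. Such a version is obtained by extension from a countable dense set.

Define $A_0$ by $c_0e^{-\alpha A_0}=1/8$, and now let $T=\lceil A_0/\lambda\rceil$ and $b=L(A_0+1)$. Then $\lambda LT\le b$. For $\tau<2T$, (1.9) follows from (2.7). Fix therefore $t\ge\tau\ge2T$ and put

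$$s=t-\tau,\qquad n=\lfloor\tau/(2T)\rfloor,\qquad t_k=t-(n-k)T,\qquad I_k=[t_{k-1},t_k].$$

Note that $t_0\ge s+\tau/2$. For $1\le k\le n$ let

$$\eta_k=\sup_{x\in B_{t_{k-1}}}\ \sup_{v\in I_k}\Big|\lambda\int_{t_{k-1}}^v\overline H(r,y(r,t_{k-1},x))dr\Big|.$$

*Contraction on good blocks.* Suppose that $\eta_k\le\varepsilon$, with $\varepsilon$ to be fixed. By the Gronwall lemma, the random solution started at $x\in B_{t_{k-1}}$ stays within $C(\varepsilon+\lambda)$ of the averaged one on $I_k$. It therefore stays in $D$ if $C(\varepsilon+\lambda)<d'$.

Let $\Phi_k(x)$ be its value at $t_k$, and let $f(x)=\Phi_k(x)-y(t_k,t_{k-1},x)$. The variational equations and the Gronwall lemma show that both terms of $f$ have $C$-Lipschitz derivatives. By Taylor's formula,

$$\|f'(x)\|\le C(\varepsilon+\lambda)/w+Cw\qquad\text{for }|x-y_{t_{k-1}}|\le d_0,\quad0<w<d-d_0.$$

Fix first $w$, then $\varepsilon$ and $\lambda_0$, so that the right hand side is at most $1/8$. Then on $\{\eta_k\le\varepsilon\}$ the map $\Phi_k$ is $1/4$-Lipschitz on the closed ball of radius $d_0$ about $y_{t_{k-1}}$.

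*The number of bad blocks.* Put $\chi_k=\min\{1,\eta_k/\varepsilon\}$ and $\beta=1/(2b+2)$. Lemma 4.1 and (2.8) give $\mathrm E\chi_k\le C\lambda^{1/(2p+2)}$. This is at most $\beta/8$ if $\lambda_0$ is small.

For $i\le k-2$, replace $\overline H$ in $\eta_k$ by its conditional expectation given $\mathcal F_{t_i}^+$. For each $x$ the supremum over $v$ changes by at most $Ce^{-\phi(k-1-i)}$ in $L_1$, because $T\ge1$. By (2.8) and (1.1),

$$\|\chi_k-\mathrm E(\chi_k|\mathcal F_{t_i}^+)\|_1\le Ce^{-c\phi(k-i)}.$$

This also holds for $i=k-1$ after enlarging $C$. For $1\le l\le n$ let

$$\Omega_l=\Big\{\sum_{k=n-j+1}^n\chi_k\le\beta j\ \text{ for all }l\le j\le n\Big\}.$$

Lemma 4.2, applied with the admissible function $c\phi$, gives

$$P(\Omega_l^c)\le\sum_{j\ge l}Ce^{-c\phi(j)}\le Ce^{-c_1\phi(l)}\tag{2.9}$$

for some $c_1>0$.

*An approximation that ignores the past.* Let $H^+(r,x)=\mathrm E(H(r,x)|\mathcal F_s^+)$, and solve

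$$\dot\theta_r^+=\lambda H^+(r,\theta_r^+),\qquad\theta^+_{t_0}=y_{t_0}.$$

The solution is $\mathcal F_s^+$-measurable. By (2.1), both $\theta$ and $\theta^+$ stay within $d_0$ of $y$. Put

$$\Delta_k=|\theta_{t_k}-\theta_{t_k}^+|,\qquad v_k=\lambda\int_{I_k}\sup_{x\in B_r}|H(r,x)-H^+(r,x)|dr.$$

Since $r-s\ge\tau/2$ in these integrals, (2.8) gives $\mathrm Ev_k\le Ce^{-c_2\phi(\tau)}$ for some $c_2>0$.

On every block $\Delta_k\le e^b(\Delta_{k-1}+v_k)$. If $\eta_k\le\varepsilon$, comparison with $\Phi_k(\theta^+_{t_{k-1}})$ gives $\Delta_k\le\Delta_{k-1}/4+e^bv_k$. In both cases

$$\Delta_k\le e^{-1+(b+1)\chi_k}\Delta_{k-1}+e^bv_k.$$

On $\Omega_l$ the product of the last $j$ coefficients is at most $\exp(-j+\max\{j,l\}/2)$. Hence on this event

$$\Delta_n\le e^{-n/2}\Delta_0+e^{b+l/2}\sum_{k=1}^ne^{-(n-k)/2}v_k.$$

Choose $l=\min\{n,\lceil c_2\phi(\tau)\rceil\}$. We have $\mathrm E\Delta_0\le C\lambda^{1/2}$ by (2.7), and $e^{-c_2\phi(\tau)/4}\le C\tau^{-1/2}\le C\lambda^{1/2}$. Therefore

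$$\mathrm E(\Delta_n1_{\Omega_l})\le C\lambda^{1/2}e^{-l/4}.\tag{2.10}$$

*Conclusion.* Let $X=\lambda^{-1/2}(\theta_t-y_t)$, and let $Y$ be the projection of $\lambda^{-1/2}(\theta_t^+-y_t)$ onto the ball of radius $R$ about the origin. By (2.7), (2.9) and (2.10),

$$\mathrm E|X-Y|\le\mathrm E|X|^2/R+Ce^{-l/4}+CRe^{-c_1\phi(l)}.$$

Take $R=e^{c_1\phi(l)/2}$, and recall that $\phi(l)\le\phi(1)l$. By (1.1), the variable $X^0=X-\mathrm E(X|\mathcal F_s^+)$ satisfies $\mathrm E|X^0|\le Ce^{-c\phi(l)}$. Moreover

$$\mathrm E|X^0|^q\le(\mathrm E|X^0|)^{1/2}(\mathrm E|X^0|^{2q-1})^{1/2},$$

and the last factor is bounded by (2.7). Since $l\ge c\min\{\lambda\tau,\phi(\tau)\}$, this proves (1.9).

The exponential in (1.9) is at most $e^{-c\phi(\lambda\tau)/q}+e^{-c\phi(\phi(\tau))/q}$. The first term has integral $C_q/\lambda$, and the second is integrable under (1.10). This gives the bound on $\Gamma_q$. ∎

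**Proof of Corollary 1.5:** By Theorem 1.3 and (1.1), the integrand $u$ has $M_q(u)\le C\lambda^{1/2}$ and $\Gamma_q(u)\le C\lambda^{-1/2}$. Apply Lemma 4.1. ∎

**Proof of Theorem 1.6:** As in [8], interpolate (1.12) linearly. The result solves (1.7) with the perturbation $H(t,\theta_{\lfloor t\rfloor})-H(t,\theta_t)$, which is at most $\lambda LK'$. Thus $K$ increases by $O(\lambda)$, and for small $\lambda$ the bound (2.1) holds with a fixed $d_0<d$. This gives (1.8).

In the proof of Theorem 1.3 all the $t_k$ are now integers. Define $\theta^+$ and $\Phi_k$ by the corresponding recursions. The preceding paragraph also confines $\theta^+$, since $|H^+|\le K'$. The interpolation error is absorbed in the bound $C(\varepsilon+\lambda)$ for $f$. The estimates for differences of solutions and for derivatives of $\Phi_k$ follow from the discrete Gronwall lemma, because $(1+\lambda L)^T\le e^b$. Nothing else in that proof changes.

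The proof of Theorem 1.4 below covers both discrete and continuous time. ∎

## 3 Three Estimation Schemes Giving Lower Bounds

In this section $\xi=0$ and $\delta H=\delta G=0$. In each example $G(t,0)=0$, so $y\equiv0$. When a scheme is built from an independent sequence, $\mathcal F_t$ and $\mathcal F_t^+$ are generated by the terms with indices $n\le t$ and $n>t$, respectively.

**Proof of Theorem 1.2(i):** We use the fact that a nonsmooth drift can turn fluctuations into a bias of order $\lambda^{1/2}$, a phenomenon studied in [14].

Let $\beta=L/2\ge2\alpha$, and let $(\epsilon_n)$ be independent symmetric signs. Put $t_*=1/(\lambda\alpha)$ and define $h\ge0$ by $e^{\lambda(\beta+\alpha)h}=c_0/3$. For $t<t_*$ set

$$H(t,x)=\big(-\beta x_1+\epsilon_{\lfloor t\rfloor},\ -\alpha x_2+\beta|x_1|\big).$$

Set $H(t,x)=\beta x$ on $[t_*,t_*+h)$, and $H(t,x)=-\alpha x$ afterwards. This field is $L$-Lipschitz, and $M_m,\Gamma_m\le1$.

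Measure the distance between two averaged solutions in the norm $2|x_1|+|x_2|$, which lies between $|x|$ and $3|x|$. This distance times $e^{\lambda\alpha t}$ is nonincreasing in the first and last phases. In the middle phase it grows by the factor $c_0/3$. Hence Condition 1.4 holds.

For $1/(\lambda\beta)\le t\le t_*$, the first coordinate $\theta_{t,1}$ is a weighted sum of signs with variance at least $c\lambda/\beta$. Khinchin's inequality gives $\mathrm E|\theta_{t,1}|\ge c(\lambda/\beta)^{1/2}$. Therefore

$$\mathrm E\theta_{t_*,2}=\lambda\beta\int_0^{t_*}e^{-\lambda\alpha(t_*-t)}\mathrm E|\theta_{t,1}|dt\ge c\alpha^{-1}(\lambda\beta)^{1/2}.$$

The middle phase multiplies this by $(c_0/3)e^{-\lambda\alpha h}$. Since $\lambda\alpha h\le\alpha\beta^{-1}\log c_0\le1/2$, the claim follows. ∎

**Proof of Theorem 1.2(ii):** Let $\zeta$ be uniform on $\{\pm p^{-1/2}\}^p$. Take $\mathcal F_t=\sigma(\zeta)$ and let $\mathcal F_t^+$ be trivial. With $t_*=1+\lambda^{-1}\log(1/\lambda)\le\lambda^{-2}$, define

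$$f(x)=4\zeta\min\{(\langle\zeta,x\rangle-|x|/2)_+,1\},\qquad H(t,x)=-x+\zeta1_{\{t\le1\}}+f(x)1_{\{t\le t_*\}}.$$

The function $f$ is 6-Lipschitz. By Hoeffding's inequality, $P(f(x)\ne0)\le e^{-p/8}\le\lambda^{2m}$ for every $x$. Hence $\mathrm Ef$ has Lipschitz constant at most $12\lambda^{2m}\le1/2$, and we may take $c_0=1$ and $\alpha=1/2$.

Also $\|f(x)-\mathrm Ef(x)\|_m\le8\lambda^2$. Thus $M_m\le9$ and $\Gamma_m\le1+8\lambda^2t_*\le9$.

The solution is $\theta_t=r_t\zeta$, where $\dot r_t=\lambda(r_t+1_{\{t\le1\}})$ as long as $r_t\le2$ and $t\le t_*$. It follows that $r_{t_*}=(e^\lambda-1)/\lambda\in[1,2]$. ∎

**Proof of Theorem 1.4:** The mixing condition permits a signal of size about $e^{-\phi(\tau)}$ to arrive from time $t-\tau$. An unstable episode of length about $\phi(\tau)/\lambda$ amplifies it to size one. Such an episode may have probability about $e^{-\phi(\phi(\tau)/\lambda)}$. We build a stationary scheme containing all these episodes.

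*The scheme.* Let $(\mu_n)$ and $(\epsilon_n)$, $n\in\mathbb Z$, be two independent i.i.d. sequences. Let $P(\epsilon_n=0)=1/2$ and $P(\epsilon_n=1)=P(\epsilon_n=-1)=1/4$. For integers $1\le k\le\ell$ let

$$P(\mu_n=(\ell,k))=\pi_\ell:=\frac{e^{-\phi(8\ell)}}{100\,\ell^4},$$

and let $\mu_n=0$ with the remaining probability. Let $\tau_k$ be the largest integer $j\ge0$ with $\phi(2j)\le k$, where $\phi(0):=0$.

If $\mu_n=(\ell,k)$, we say that an *episode* of size $\ell$ occupies $[n,n+4\ell)$. The expected number of episodes covering a given time is $\sum_\ell4\ell^2\pi_\ell<0.07$. Among these episodes, call the largest one *active*, breaking ties in favor of the earliest.

If the active episode at time $t$ has data $(n,\ell,k)$ and $t\ge n+3\ell$, set

$$H(t,x)=-x+3\tanh x+e^{-k}\epsilon_{n-\tau_k}.$$

In all other cases set $H(t,x)=-x$.

*Verification of the conditions.* We have $G(x)=-x+3\bar\pi\tanh x$ with $0\le\bar\pi<0.07$, and $|\overline H|\le4$. We may therefore take $c_0=1$, $\alpha=1/2$, $L=2$, $K=4$, $d=9$, $d'=1$ and $D=(-10,10)$. In both continuous and discrete time, $|\theta_t|\le4$.

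To approximate $H(t,x)$ at lag $\tau$, ignore all episodes with $8\ell>\tau$, and omit the last term of $H$ if $\tau_k>\tau/2$. The result is $\mathcal F_{t-\tau}^+$-measurable. An ignored episode covers $t$ with probability at most $0.07e^{-\phi(\tau)}$, and the error is then at most 8. An omitted term has $k\ge\phi(\tau)$. So (1.1) gives $\gamma_1(\tau,\overline H)\le4e^{-\phi(\tau)}$. The same argument applies to the difference quotients of $H$.

*The lower bound.* Given $\tau\ge1$, choose

$$k=\big\lceil\phi(2\lceil\tau\rceil)\big\rceil,\qquad\ell=\lceil2(k+3)/\lambda\rceil.$$

Then $\tau_k\ge\tau$ and $k\le\ell\le C\phi(\tau)/\lambda$. Fix an integer $n\ge\tau$ and let $t=n+4\ell$.

Let $\mathcal A$ be the event that $\mu_n=(\ell,k)$ and no other episode of size at least $\ell$ meets $[n,t)$. The expected number of such other episodes is at most $\sum_j8j^2\pi_j<1/2$, and they are independent of $\mu_n$. Thus $P(\mathcal A)\ge\pi_\ell/2$. On $\mathcal A$ our episode is active throughout $[n,t)$, so

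$$|\theta_{n+3\ell}|\le4e^{-3\lambda\ell}\le e^{-k}/4.$$

Write $\epsilon=\epsilon_{n-\tau_k}$ and consider the last quarter of the episode. If $\epsilon=0$, then $|H(r,x)|\le2|x|$ there. Hence $|\theta_t|\le4e^{-\lambda\ell}\le1/2$.

If $\epsilon=1$, put $w=\theta+e^{-k}/2$, which is initially at least $e^{-k}/4$. We have $3\tanh x-x\ge2x$ for $x\le0$, and $3\tanh x-x\ge x$ on $[0,1]$. So $H(r,\theta_r)\ge w_r$ as long as $w_r\ge0$ and $\theta_r\le1$. During that time $w$ grows by a factor of at least $1+\lambda\ge e^{\lambda/2}$ per unit time. Since $e^{-k+\lambda\ell/2}/4\ge e^3/4>3/2$, the process $\theta$ reaches $[1,\infty)$ by time $t$. This half-line is invariant during the last quarter, so $\theta_t\ge1$. By symmetry, $\theta_t\le-1$ if $\epsilon=-1$.

Now replace $\epsilon$ by an independent copy $\epsilon'$, and let $\theta'$ be the resulting solution. This leaves all $\mathcal F_{t-\tau}^+$-measurable variables unchanged. Hence

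$$\big\||\theta_t|-|\theta_t'|\big\|_q\le2\gamma_q(\tau,|\theta|).$$

With probability at least $\pi_\ell/4$, the event $\mathcal A$ occurs and exactly one of $\epsilon,\epsilon'$ is zero. The difference is then at least $1/2$. So $\gamma_q(\tau,|\theta|)\ge\frac14(\pi_\ell/4)^{1/q}$. Admissibility gives $\pi_\ell/4\ge e^{-C\phi(\ell)}$, and (1.11) follows.

*Failure of L-mixing.* By (1.1), $\gamma_q(\tau)\le2\gamma_q(\tau')$ for $\tau'\le\tau$. Hence $\tau\gamma_q(\tau)\le2\Gamma_q$ for any process. Suppose that $\phi(\phi(\tau))\le B\log\tau$ along a sequence tending to infinity. Along this sequence, (1.11) gives

$$\gamma_q(\tau,|\theta|)\ge\tfrac14\tau^{-CB/(q\lambda)}.$$

Thus $\Gamma_q(|\theta|)=\infty$ for $q>CB/\lambda$. If $B$ can be taken arbitrarily small, this includes $q=1$. Rounding $\tau$ down to an integer does not affect the argument. Finally $\gamma_q(\tau,|\theta|)\le2\gamma_q(\tau,\theta)$, so the same conclusions hold for $\theta$. ∎

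## 4 Appendix: Two Probabilistic Lemmas

The first lemma is a vector form of the moment inequality of [7], with mixed norms as in Dedecker and Doukhan [4]. We include the proof because we need a constant that is independent of the dimension.

**Lemma 4.1** *Let $2<n<\infty$, $n\le a\le\infty$ and $1/a+1/b=2/n$. Let $u$ be a progressively measurable, zero mean, $\mathbb R^p$-valued process on $[t_0,t_0+h]$, with $M_a(u)$ and $\Gamma_b(u)$ finite. Then*

$$\Big\|\sup_{t_0\le t\le t_0+h}\Big|\int_{t_0}^tu_sds\Big|\Big\|_n\le\frac{\big(2nhM_a(u)\Gamma_b(u)\big)^{1/2}}{1-2^{1/n-1/2}}.$$

**Proof:** Take $t_0=0$, and put $S_t=\int_0^tu_sds$ and $f(x)=|x|^n$. Differentiating twice,

$$\mathrm E|S_v|^n=\int_0^v\int_0^t\mathrm E\langle u_t,f''(S_s)u_s\rangle\,ds\,dt.$$

The variable $\mathrm E(u_t|\mathcal F_s^+)$ has mean zero and is independent of $\mathcal F_s$. It may therefore be subtracted from $u_t$. Since $\|f''(x)\|\le n(n-1)|x|^{n-2}$, Hölder's inequality gives

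$$\|S_v\|_n^n\le n(n-1)M_a(u)\Gamma_b(u)\int_0^v\|S_s\|_n^{n-2}ds.$$

Solving this integral inequality, we get $\|S_v\|_n^2\le2(n-1)vM_a(u)\Gamma_b(u)$. The same bound holds on every subinterval.

The supremum is at most the sum, over $k\ge0$, of the largest of the $2^k$ dyadic increments of length $2^{-k}h$. That maximum has $L_n$-norm at most $2^{k/n-k/2}(2nhM_a(u)\Gamma_b(u))^{1/2}$. Summation completes the proof. ∎

The second lemma adapts to L-mixing the Cantor-type blocking of Merlevède, Peligrad and Rio [12].

**Lemma 4.2** *Let $\phi$ be admissible and $0<\beta<1$. Let $(\mathcal G_k)$ be increasing, with $\mathcal G_k$ independent of $\mathcal G_k^+$. Suppose that $\chi_k\in[0,1]$ is $\mathcal G_k$-measurable, that $\mathrm E\chi_k\le\beta/8$, and that*

$$\|\chi_k-\mathrm E(\chi_k|\mathcal G_i^+)\|_1\le Ae^{-\phi(k-i)},\qquad1\le i<k\le j.$$

*Then $P(\sum_{k=1}^j\chi_k\ge\beta j)\le Ce^{-c\phi(j)}$, where $C$ and $c>0$ depend only on $\phi$, $A$ and $\beta$.*

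**Proof:** We may assume that $j$ is large. Let $a$ be the exponent in the definition of admissibility, and put

$$\nu=\beta(1-2^{a-1})/16,\qquad u=\nu\phi(j)/(2j).$$

For real $N>0$, let $\psi(N)\ge0$ be the maximum of $\log\mathrm E\exp(u\sum_{k\in I}\chi_k)$ over intervals $I\subset\{1,\dots,j\}$ with at most $N$ elements. If $uN\le1$, the inequality $e^x\le1+2x$ on $[0,1]$ gives $\psi(N)\le\beta uN/4$.

For $1/u<N\le j$, take the gap length $g=\lceil\nu j(N/j)^{2-a}\rceil$. Since $a(2-a)\le1$, admissibility gives

$$\phi(g)\ge\nu(N/j)\phi(j)=2uN.$$

Also $N/j\ge cj^{-a}$, so $g\ge cj^{(1-a)^2}$. For large $j$ it follows that

$$Ae^{-\phi(g)/2}\le1/j,\qquad g/N\le2\nu(N/j)^{1-a}.$$

Take an interval with at most $N$ elements and remove $g$ elements from its middle, or all of them if there are fewer. There remain a left part $I'$ and a right part $I''$, each with at most $N/2$ elements. Put $Y=\exp(u\sum_{I'}\chi_k)$ and $Z=\exp(u\sum_{I''}\chi_k)$.

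Suppose that both parts are nonempty, and let $i=\max I'$. Obtain $Z^+$ from $Z$ by replacing each $\chi_k$ by $\mathrm E(\chi_k|\mathcal G_i^+)$. Then $Z^+$ is independent of $Y$, and $\mathrm EZ^+\le\mathrm EZ$ by Jensen's inequality. Consequently

$$\mathrm EYZ\le\mathrm EY\,\mathrm EZ+uNAe^{uN-\phi(g)}\le e^{2\psi(N/2)}+uN/j.$$

The last bound is trivial if one part is empty. Restoring the gap costs a factor of at most $e^{ug}$. Hence

$$\frac{\psi(N)}{uN}\le\frac{\psi(N/2)}{uN/2}+2\nu(N/j)^{1-a}+\frac1j.$$

Iterate from $N=j$ until $uN\le1$. For large $j$ this yields

$$\frac{\psi(j)}{uj}\le\frac\beta4+\frac\beta8+\frac{1+\log_2j}{j}\le\frac\beta2.$$

By Markov's inequality, the probability in question is at most $e^{-\beta uj/2}=e^{-\beta\nu\phi(j)/4}$. ∎
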